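\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\SL}{{\mathrm{SL}}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}

\begin{document}

\title[Sharp non-stationary Furstenberg bound]{A sharp lower bound in the non-stationary Furstenberg Theorem}
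\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A_1,\dots,A_n$ be independent random matrices in $\SL(d,\CC)$, $d\ge2$, with $\E\log\|A_i\|<\infty$. Let $\Lambda_i$ be the Lyapunov exponent of the product of i.i.d.\ copies of $(A_i')^{-1}A_i$, where $A_i'$ is an independent copy of $A_i$. We prove that $\E\log\|A_n\cdots A_1\|\ge\frac1d(\Lambda_1+\dots+\Lambda_n)$. No compactness or irreducibility is assumed. The constant $1/d$ is optimal in every dimension, even under the assumptions of the non-stationary Furstenberg Theorem of Gorodetski and Kleptsyn. The proof replaces the Furstenberg entropy by the Monge--Amp\`ere energy.
\end{abstract}

\maketitle

\section{Introduction}

The norm of a product of i.i.d.\ unimodular matrices with a finite log-moment has a well defined exponential rate of growth \cite{FK}. By the theorem of Furstenberg \cite{Fu}, this rate is positive unless the matrices preserve a common probability measure on the projective space. Goldsheid \cite{Go} and Gorodetski and Kleptsyn \cite{GK} showed that exponential growth persists when the distribution changes from one factor to the next. Central limit theorems in this setting can be found in \cite{GKM,Ha}, and effective estimates for absolutely continuous noise in~\cite{BDQ}.

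Throughout the paper $d\ge 2$, the matrices $A_i$ are independent with distributions~$\mu_i$, the norm is the Euclidean operator norm, and
\[
T_n=A_n\cdots A_1,\qquad L_n=\E\log\|T_n\|.
\]
A probability measure $\mu$ has a \emph{finite log-moment} if $\int\log\|A\|\,d\mu(A)<\infty$. Our starting point is the following result.

\begin{theorem*}[Gorodetski, Kleptsyn {\cite[Theorems 1.5 and 1.1]{GK}}]
Let all $\mu_i$ belong to a compact set $\bK$ of probability measures on $\SL(d,\R)$ with finite log-moments. Suppose that each $\mu\in\bK$ satisfies the
\begin{itemize}
\item \textbf{(measures condition)} no probability measure on $\RP^{d-1}$ has the same image under $\mu$-almost all matrices.
\end{itemize}
Then $L_n\ge cn$ with $c=c(\bK)>0$. Suppose that, in addition, we have the
\begin{itemize}
\item \textbf{(finite moment condition)} $\sup_{\mu\in\bK}\int\|A\|^\gamma d\mu<\infty$ for some $\gamma>0$;
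\item \textbf{(spaces condition)} for each $\mu\in\bK$, no finite union of nonzero proper subspaces of $\R^d$ has the same image under $\mu$-almost all matrices.
\end{itemize}
Then $\log\|T_n\|=L_n+o(n)$ almost surely.
\end{theorem*}

Both proofs of exponential growth assign to each factor a contribution that the other factors cannot cancel. The argument of \cite[Section 2]{GK} gives
\begin{equation}\label{eq:GK}
L_n\ge\frac1d\sum_{i=1}^n\Psi(\mu_i),\qquad
\Psi(\mu)=\inf_\nu\int h(A_*\nu\,|\,\mu*\nu)\,d\mu(A),
\end{equation}
where $h$ is the relative entropy and $\nu$ runs over the probability measures on $\RP^{d-1}$. The argument of \cite[Section 4]{Go}, which has its origins in \cite{Vi} (see also \cite{SVW}), gives
\begin{equation}\label{eq:Go}
L_n\ge\frac2d\sum_{i=1}^n\log\frac1{\|W_{\mu_i}\|},\qquad
W_\mu f(x)=\int f\Big(\frac{Ax}{|Ax|}\Big)|Ax|^{-d/2}\,d\mu(A),
\end{equation}
where $W_\mu$ acts on $L^2$ of the unit sphere in $\R^d$.

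How large can such a contribution be made? Neither \eqref{eq:GK} nor \eqref{eq:Go} has the right order of magnitude in general: their summands can stay bounded while the growth forced by a single factor tends to infinity (Example~\ref{ex:main}). In this paper we show that the right quantity is an ordinary Lyapunov exponent, that of the \emph{symmetrized} distribution, and we find the best constant in front of it.

\subsection{Sharp lower bound for the growth of the norms}

From now on, all distributions are Borel probability measures on $\SL(d,\CC)$; this includes the real case. For a distribution $\mu$ with a finite log-moment, let
\[
\lambda(\mu)=\lim_{n\to\infty}\frac1n\int\log\|A\|\,d\mu^{*n}(A)\ \ge 0
\]
be its Lyapunov exponent. Denote by $\check\mu$ the image of $\mu$ under $A\mapsto A^{-1}$. It also has a finite log-moment, since $\|A^{-1}\|\le\|A\|^{d-1}$. We call $\mu$ \emph{symmetric} if $\check\mu=\mu$.

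\begin{defi}
The \emph{symmetrized exponent} of $\mu$ is
\[
\Lambda(\mu):=\lambda(\check\mu*\mu).
\]
Here $\check\mu*\mu$ is the law of $(A')^{-1}A$, where $A$ and $A'$ are independent with law $\mu$.
\end{defi}

Here is the main result of the paper.

\begin{theorem}\label{t:main}
Let $\mu_1,\dots,\mu_n$ be distributions on $\SL(d,\CC)$ with finite log-moments. Then
\begin{equation}\label{eq:main}
L_n\ge\frac1d\sum_{i=1}^n\Lambda(\mu_i).
\end{equation}
\end{theorem}

\begin{prop}[Sharpness]\label{p:sharp}
For every $d\ge2$ there is a distribution $\mu$ on $\SL(d,\R)$ with $\lambda(\mu)=\frac1d\Lambda(\mu)>0$. For every $c>\frac1d$ there is a distribution $\mu$ on $\SL(d,\R)$ that satisfies the finite moment, measures and spaces conditions, and for which $\lambda(\mu)<c\,\Lambda(\mu)$.
\end{prop}

\begin{remark}\label{r:best}
The function $\Lambda$ cannot be replaced by an essentially larger one either. Suppose that $\Theta\ge0$ is any function such that $L_n\ge\sum_i\Theta(\mu_i)$ for all sequences of distributions with finite log-moments (real ones, if $\Theta$ is defined only for those). For the sequence $\mu,\check\mu,\mu,\check\mu,\dots$ we have $L_{2n}/n\to\Lambda(\mu)$, and hence
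\[
\Theta(\mu)\le\Lambda(\mu).
\]
So every estimate of this form, including \eqref{eq:GK} and \eqref{eq:Go}, follows from \eqref{eq:main} up to a factor of~$d$. In the opposite direction, \eqref{eq:main} exceeds \eqref{eq:GK} and \eqref{eq:Go} by an arbitrarily large factor in Example~\ref{ex:main}.
\end{remark}

\subsection{Slowest possible growth}

Let $\bK$ be any nonempty set of distributions with finite log-moments, not necessarily compact. Put
\[
\lambda_{\min}(\bK)=\inf_{\mu_1,\mu_2,\ldots\in\bK}\ \liminf_{n\to\infty}\frac{L_n}n,
\qquad
\Lambda(\bK)=\inf_{\mu\in\bK}\Lambda(\mu).
\]

\begin{coro}\label{c:K}
One always has $\lambda_{\min}(\bK)\ge\frac1d\Lambda(\bK)$. Moreover:
\begin{enumerate}
\item If $\bK$ is closed under $\mu\mapsto\check\mu$, then $\lambda_{\min}(\bK)\le\frac12\Lambda(\bK)$.
\item If $\bK$ is closed under left translations by $\SL(d,\CC)$ (by $\SL(d,\R)$ in the real case), then $\lambda_{\min}(\bK)\le\Lambda(\bK)$.
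\item If $\bK$ is a compact set of distributions on $\SL(d,\R)$ satisfying the finite moment, measures and spaces conditions, then for any $\mu_1,\mu_2,\ldots\in\bK$ almost surely
\[
\liminf_{n\to\infty}\frac1n\log\|T_n\|\ge\frac1d\Lambda(\bK)>0 .
\]
\end{enumerate}
\end{coro}

In cases (1) and (2), the condition $\Lambda(\bK)>0$ is therefore necessary and sufficient for uniform linear growth of $L_n$.

Case (2) covers the perturbation problem considered by Goldsheid \cite[Sections 1.1 and 3.2]{Go}. There, i.i.d.\ matrices $g_i$ with law $\mu$ are interlaced with non-random matrices~$a_i$, and exponential growth is proved under the measures condition for bounded~$a_i$. Since $\Lambda$ does not change under left translations, Corollary~\ref{c:K} shows that the smallest growth rate of $\E\log\|a_ng_n\cdots a_1g_1\|$ over all unimodular sequences $(a_i)$ lies between $\frac1d\Lambda(\mu)$ and~$\Lambda(\mu)$.

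Theorem~\ref{t:main} also gives a comparison principle for i.i.d.\ products: the exponent of a symmetric component of a distribution cannot be destroyed by the remaining mass.

\begin{coro}\label{c:iid}
Let $\mu$ have a finite log-moment, and let $\mu\ge\sum_{j=1}^kp_jm_j$, where $p_j>0$ and $m_j$ are symmetric distributions. Then
\[
\lambda(\mu)\ge\frac2d\sum_{j=1}^kp_j\lambda(m_j).
\]
For even $d$ the constant $2/d$ is optimal.
\end{coro}

\subsection{Energy Increase}\label{ss:energy}

Theorem~\ref{t:main} is obtained by iterating a one-step inequality, which we state separately. Let $\bS$ be the unit sphere of $\CC^d$, and let $\ell(z)=\log|z|$.

\begin{defi}
For $a\ge0$, let $\mH_a$ be the set of plurisubharmonic functions $u$ on $\CC^d\setminus\{0\}$ that are bounded on $\bS$ and satisfy
\[
u(tz)=u(z)+a\log|t|\qquad\text{for all } t\in\CC\setminus\{0\}.
\]
We call $a$ the \emph{degree} of $u$. For a distribution $\mu$ with a finite log-moment, put
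\[
M_\mu u(z)=\int u(Az)\,d\mu(A).
\]
\end{defi}

The operator $M_\mu$ maps $\mH_a$ to itself and preserves continuity. Indeed, for $z\in\bS$ we have $|u(Az)|\le\sup_\bS|u|+a(d-1)\log\|A\|$. This integrable bound allows one to pass upper semicontinuity, continuity and the sub-mean inequality through the integral.

For $u\in\mH_a$, the difference $u-a\ell$ is a bounded function on $\CP^{d-1}$. Let $\omega$ be the Fubini--Study form with $\int\omega^{d-1}=1$, and normalize $dd^c$ so that $dd^c\ell$ is the pull-back of $\omega$. Then
\[
\omega_u:=a\omega+dd^c(u-a\ell)
\]
is a closed positive current on $\CP^{d-1}$. The \emph{Monge--Amp\`ere energy} of $u\in\mH_1$ is
\[
\mE(u)=\sum_{j=0}^{d-1}\int_{\CP^{d-1}}(u-\ell)\,\omega_u^j\wedge\omega^{d-1-j}.
\]

\begin{theorem}[Energy Increase]\label{t:energy}
For every distribution $\mu$ on $\SL(d,\CC)$ with a finite log-moment and every continuous $u\in\mH_1$,
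\[
\mE(M_\mu u)\ge\mE(u)+\Lambda(\mu).
\]
\end{theorem}

\begin{remark}
The scheme of following a functional along the averaged iterations is taken from \cite{GK}. The energy and its mixed version are classical, see \cite{De,GZ}. Proposition~\ref{p:formula} below is a variant of the theorem of Berman and Boucksom \cite{BB} on the derivative of the energy of an envelope, and similar families of envelopes appear in \cite{RW}. Complex potential theory has been applied to matrix products in other ways, for instance in \cite{He,DKW}. A result in the same spirit as Theorem~\ref{t:main} is that the random walk on a regular tree cannot be slowed down by deterministic permutations \cite{ARSY}.
\end{remark}

\begin{remark}
The main content of Theorem~\ref{t:main} is the case $d\ge3$. For $d=2$ the energy is quadratic, and the function $\log\|A\|$ is conditionally of negative type \cite{FH}. That case is therefore close to the Hilbert space arguments used for the speed of random walks, as in \cite{LP}. For $d\ge3$, Kazhdan's property (T) forces every continuous function of this type to be bounded.
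\end{remark}

\subsection{Sketch of the proof and structure of the paper}

In Section~\ref{s:MA} we extend $\mE$ to a symmetric multilinear form $\langle u_1,\dots,u_d\rangle$ and check that it is monotone, concave and invariant under $\SL(d,\CC)$.

In Section~\ref{s:norms} we deduce Theorem~\ref{t:main} and its corollaries from Theorem~\ref{t:energy}. The function $\E\log|T_nz|$ is obtained from $\ell$ by $n$ averagings. Each of them increases the energy by at least $\Lambda(\mu_i)$, while the final energy is at most $dL_n$.

Section~\ref{s:increase} contains the proof of Theorem~\ref{t:energy}. Concavity alone gives only $\mE(M_\mu u)\ge\mE(u)$. To gain more, we take an auxiliary function $\varphi\in\mH_1$ and let $v_r$ be the largest function of degree $1-r$ below $u-r\varphi$. We show that
\[
\mE(u)=d\int_0^1\langle\varphi,v_r,\dots,v_r\rangle\,dr .
\]
We then compare this formula for the pairs $(u,\varphi)$ and $(M_\mu u,M_\mu\varphi)$. Concavity and invariance move the averaging from the last $d-1$ arguments to the first one, where it becomes an averaging over the inverse matrices. This replaces $\varphi$ by $M_{\check\mu}M_\mu\varphi$. After a small perturbation of $\mu$, one can choose $\varphi$ so that these two functions differ by a constant close to $\Lambda(\mu)$.

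The examples that prove sharpness are collected in Appendix~\ref{a:ex}.

\section{Monge--Amp\`ere energy}\label{s:MA}

We use three standard facts from the theory of Bedford and Taylor \cite{BT1,BT2}; see \cite{GZ,BB} for the versions on compact K\"ahler manifolds. Unless stated otherwise, integrals in this section are over $\CP^{d-1}$.

\begin{itemize}
\item[\textbf{(BT1)}] For $u_j\in\mH_{a_j}$, the product
\[
\MA(u_1,\dots,u_{d-1}):=\omega_{u_1}\wedge\dots\wedge\omega_{u_{d-1}}
\]
is a positive measure of mass $a_1\cdots a_{d-1}$. It is symmetric, additive and positively homogeneous in each argument, and it commutes with pull-back by projective transformations.

\item[\textbf{(BT2)}] Let each of $f$ and $g$ be a difference of two functions of equal degree, and let $\Omega$ be a product of $d-2$ currents of the form $\omega_u$. Then
\[
\int f\,dd^cg\wedge\Omega=\int g\,dd^cf\wedge\Omega,
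\qquad
\int f\,dd^cf\wedge\Omega\le0 .
\]

\item[\textbf{(BT3)}] Let $a>0$, and let $f$ be continuous on $\CP^{d-1}$. Then the envelope
\[
v=\sup\{w\in\mH_a:\ w\le a\ell+f\}
\]
belongs to $\mH_a$, and the measure $\omega_v^{d-1}$ is carried by the set $\{v-a\ell=f\}$.
\end{itemize}

The set $\mH_0$ consists of the constants. In a list of arguments, $u^{[k]}$ stands for $k$ copies of~$u$.

\begin{defi}
Let $u_j=a_j\ell+f_j\in\mH_{a_j}$ for $j=1,\dots,d$. Their \emph{mixed energy} is
\begin{equation}\label{eq:mixed}
\langle u_1,\dots,u_d\rangle=\sum_{j=1}^d\int f_j\ \MA(a_1\ell,\dots,a_{j-1}\ell,u_{j+1},\dots,u_d).
\end{equation}
For $u$ of any degree we put $\mE(u)=\langle u^{[d]}\rangle$.
\end{defi}

In degree one this agrees with Section~\ref{ss:energy}. The mixed energy is additive and positively homogeneous in each argument. We have $\mE(\ell)=0$, and $\mE$ vanishes on $\mH_0$. If all degrees are at most one, then
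\begin{equation}\label{eq:bounded}
|\langle u_1,\dots,u_d\rangle|\le\sum_{j=1}^d\sup_\bS|u_j|.
\end{equation}

\begin{lemma}\label{l:sym}
The mixed energy is symmetric. If $u$ and $v$ have the same degree, then
\begin{equation}\label{eq:diff}
\langle u,u_2,\dots,u_d\rangle-\langle v,u_2,\dots,u_d\rangle=\int(u-v)\,\MA(u_2,\dots,u_d).
\end{equation}
In particular, for fixed degrees the mixed energy is non-decreasing and Lipschitz (in the uniform norm on $\bS$) in each argument.
\end{lemma}

\begin{proof}
Interchanging $u_j$ and $u_{j+1}$ can affect only the terms $j$ and $j+1$ in \eqref{eq:mixed}. Their sum is
\[
\int\big(a_{j+1}f_j\,\omega+a_jf_{j+1}\,\omega+f_j\,dd^cf_{j+1}\big)\wedge\Omega,
\]
where $\Omega$ depends only on the other arguments. By (BT2), this expression is symmetric. Formula \eqref{eq:diff} holds because $f_1$ enters only the first term of \eqref{eq:mixed}.
\end{proof}

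\begin{lemma}[Invariance]\label{l:inv}
For every $A\in\SL(d,\CC)$,
\[
\langle u_1\circ A,\dots,u_d\circ A\rangle=\langle u_1,\dots,u_d\rangle .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:sym} and (BT1), the difference between the two sides does not change when some $u_j$ is replaced by another function of the same degree. Replacing each $u_j$ by $a_j\ell$, we see that this difference equals $a_1\cdots a_d\,\chi(A)$, where $\chi(A)=\mE(\ell\circ A)$. Taking all $u_j=\ell\circ B$ gives $\chi(BA)=\chi(B)+\chi(A)$. The group $\SL(d,\CC)$ equals its commutator subgroup, so $\chi=0$.
\end{proof}

\begin{lemma}[Concavity]\label{l:conc}
Let $u$ and $v$ have the same degree, and let $\varphi\in\mH_1$. Then
\begin{align}
\mE(u)&\le\mE(v)+d\int(u-v)\,\MA(v^{[d-1]}),\label{eq:conc1}\\
\langle\varphi,u^{[d-1]}\rangle&\le\langle\varphi,v^{[d-1]}\rangle+(d-1)\int(u-v)\,\MA(\varphi,v^{[d-2]}).\label{eq:conc2}
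\end{align}
\end{lemma}

\begin{proof}
Put $f=u-v$ and $I_j=\int f\,\MA(u^{[j]},v^{[d-1-j]})$. Replacing the arguments one at a time and using \eqref{eq:diff}, we get $\mE(u)-\mE(v)=I_0+\dots+I_{d-1}$. By (BT2),
\[
I_{j+1}-I_j=\int f\,dd^cf\wedge\omega_u^j\wedge\omega_v^{d-2-j}\le0 .
\]
Hence the sum is at most $dI_0$, which is \eqref{eq:conc1}. The same argument applied to the $d-1$ integrals $\int f\,\MA(\varphi,u^{[j]},v^{[d-2-j]})$, $0\le j\le d-2$, gives \eqref{eq:conc2}.
\end{proof}

\section{Lower bounds: norms}\label{s:norms}

In this section we assume Theorem~\ref{t:energy}; its proof is given in Section~\ref{s:increase}.

\begin{proof}[Deduction of Theorem~\ref{t:main} from Theorem~\ref{t:energy}]
Put $u_n=\ell$, and
\[
u_k(z)=\E\log|A_n\cdots A_{k+1}z|\qquad\text{for } 0\le k<n .
\]
By independence, $u_{k-1}=M_{\mu_k}u_k$. So all these functions are continuous elements of~$\mH_1$, and Theorem~\ref{t:energy} gives $\mE(u_{k-1})\ge\mE(u_k)+\Lambda(\mu_k)$. Since $\mE(\ell)=0$,
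\[
\mE(u_0)\ge\sum_{k=1}^n\Lambda(\mu_k).
\]
On the other hand, $u_0-\ell\le L_n$ everywhere, and $\mE(u_0)$ is the sum of the integrals of $u_0-\ell$ against $d$ probability measures. Thus $\mE(u_0)\le dL_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:K}]
The lower bound follows from Theorem~\ref{t:main}. For (1), the sequence $\mu,\check\mu,\mu,\check\mu,\dots$ has $L_{2n}/(2n)\to\frac12\Lambda(\mu)$.

For (2), fix $\mu\in\bK$. Let $g_i$ have law $\mu$ and $a_i$ have law $\check\mu$, all independent, and put
\[
X_n(a)=\E\big(\log\|a_ng_n\cdots a_1g_1\|\ \big|\ a_1,a_2,\dots\big).
\]
This is an integrable subadditive process over the shift of the sequence $a=(a_i)$. By Kingman's theorem, $X_n(a)/n\to\Lambda(\mu)$ for almost every $a$. Fix one such sequence, and let $\mu_i\in\bK$ be the left translate of $\mu$ by $a_i$. Then $L_n=X_n(a)$.

For (3), combine Theorem~\ref{t:main} with the relation $\log\|T_n\|=L_n+o(n)$ quoted in the Introduction. Finally, $\Lambda\ge\Psi/d$ by \eqref{eq:GK} and Remark~\ref{r:best}, and $\inf_\bK\Psi>0$ by \cite[Corollary 2.7]{GK}.
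\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:iid}]
Write $\mu=\sum_{j=0}^kp_jm_j$, where $p_0m_0$ is the remaining mass (omitted if it is zero). All $m_j$ have finite log-moments. Sample each factor by choosing an index $j$ with probability $p_j$ and then a matrix with law $m_j$. Given the indices, the factors are independent. Applying Theorem~\ref{t:main} conditionally and averaging over the indices, we get
\[
\frac{L_n}n\ge\frac1d\sum_{j=0}^kp_j\Lambda(m_j).
\]
Here $\Lambda(m_0)\ge0$, and $\Lambda(m_j)=\lambda(m_j*m_j)=2\lambda(m_j)$ for $j\ge1$. Optimality is shown in Example~\ref{ex:block}.
\end{proof}

\section{Increasing the energy}\label{s:increase}

\subsection{Envelopes: a formula for the energy}

Let $u,\varphi\in\mH_1$ be continuous. The \emph{envelopes} of the pair $(u,\varphi)$ are
\begin{equation}\label{eq:env}
v_r=\sup\{w\in\mH_{1-r}:\ w\le u-r\varphi\},\qquad 0\le r\le1 .
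\end{equation}
Thus $v_0=u$, and $v_1$ is the constant $\min(u-\varphi)$. We have $v_r\in\mH_{1-r}$, and $\MA(v_r^{[d-1]})$ is carried by the set $\{v_r=u-r\varphi\}$. For $r<1$ this is (BT3), and for $r=1$ the measure is zero.

\begin{prop}\label{p:formula}
For any continuous $u,\varphi\in\mH_1$,
\[
\mE(u)=d\int_0^1\langle\varphi,v_r^{[d-1]}\rangle\,dr .
\]
\end{prop}

\begin{proof}
Let $C=\max_\bS|u|+\max_\bS|\varphi|$. The constants in $O(\cdot)$ below depend only on $C$ and~$d$. The function $(1-r)\ell-C$ is admissible in \eqref{eq:env}, so $|v_r|\le C$ on $\bS$. By \eqref{eq:bounded}, the function $g(r)=\langle\varphi,v_r^{[d-1]}\rangle$ is bounded.

Fix $0\le r<s\le1$, and put
\[
\tau=s-r,\qquad\delta=\frac{\tau}{1-r}\in[\tau,1],\qquad w=v_s+\tau\varphi\in\mH_{1-r}.
\]
Since $w\le u-r\varphi$, we have $w\le v_r$. Next, the function $(1-\delta)v_r+\delta v_1$ has degree $1-s$ and does not exceed
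\[
(1-\delta)(u-r\varphi)+\delta(u-\varphi)=u-s\varphi .
\]
Hence it does not exceed $v_s$. So $v_r-v_s\le\delta(v_r-v_1)\le2C\delta$ on $\bS$, and therefore
\begin{equation}\label{eq:close}
0\le v_r-w\le3C\delta .
\end{equation}

At a point where $v_s=u-s\varphi$, we have $w=u-r\varphi\ge v_r$. Consequently, $v_r-w$ vanishes almost everywhere with respect to $\MA(v_s^{[d-1]})$. By (BT1), the difference $\MA(w^{[d-1]})-\MA(v_s^{[d-1]})$ is a positive measure of mass
\[
(1-r)^{d-1}-(1-s)^{d-1}\le d\tau .
\]
Monotonicity, \eqref{eq:conc1} and \eqref{eq:close} now give
\[
0\le\mE(v_r)-\mE(w)\le d\int(v_r-w)\,\MA(w^{[d-1]})\le3Cd^2\tau\delta .
\]
By multilinearity and \eqref{eq:bounded}, we also have $\mE(w)=\mE(v_s)+d\,\tau g(s)+O(\tau^2)$. Therefore
\begin{equation}\label{eq:step}
\mE(v_r)-\mE(v_s)=d\,\tau g(s)+O(\tau\delta).
\end{equation}
In the same way, \eqref{eq:close} and multilinearity give
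\[
g(r)=\langle\varphi,w^{[d-1]}\rangle+O(\delta)=g(s)+O(\delta).
\]
So the bounded function $g$ is continuous on $[0,1)$, and hence Riemann integrable on~$[0,1]$.

Sum \eqref{eq:step} over $r=\frac{k-1}N$, $s=\frac kN$, $k=1,\dots,N$. Here $\tau=\frac1N$ and $\delta=\frac1{N-k+1}$. As $v_0=u$ and $\mE(v_1)=0$, we obtain
\[
\mE(u)=\frac dN\sum_{k=1}^Ng\Big(\frac kN\Big)+O\Big(\frac{1+\log N}N\Big).
\]
It remains to let $N\to\infty$.
\end{proof}

\subsection{Averaging: appearance of the inverse matrices}

\begin{prop}\label{p:key}
Let $\mu$ have a finite log-moment. Suppose that a continuous function $\varphi\in\mH_1$ and a constant $c$ satisfy
\begin{equation}\label{eq:sub}
M_{\check\mu}M_\mu\varphi\ge\varphi+c .
\end{equation}
Then $\mE(M_\mu u)\ge\mE(u)+c$ for every continuous $u\in\mH_1$.
\end{prop}

\begin{proof}
Put $u'=M_\mu u$ and $\varphi'=M_\mu\varphi$. Let $v_r$ and $v_r'$ be the envelopes of the pairs $(u,\varphi)$ and $(u',\varphi')$. Fix $r$, and put $\bar v=M_\mu v_r\in\mH_{1-r}$. Averaging the inequality $v_r\le u-r\varphi$ gives $\bar v\le u'-r\varphi'$. Hence $\bar v\le v'_r$, and by monotonicity
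\begin{equation}\label{eq:mon}
\langle\varphi',\bar v^{[d-1]}\rangle\le\langle\varphi',(v_r')^{[d-1]}\rangle .
\end{equation}

For every $A\in\SL(d,\CC)$, we apply \eqref{eq:diff}, Lemma~\ref{l:inv} and \eqref{eq:conc2}, in this order:
\begin{multline*}
\langle\varphi,v_r^{[d-1]}\rangle+\int(\varphi'\circ A^{-1}-\varphi)\,\MA(v_r^{[d-1]})\\
=\langle\varphi'\circ A^{-1},v_r^{[d-1]}\rangle
=\langle\varphi',(v_r\circ A)^{[d-1]}\rangle\\
\le\langle\varphi',\bar v^{[d-1]}\rangle+(d-1)\int(v_r\circ A-\bar v)\,\MA(\varphi',\bar v^{[d-2]}).
\end{multline*}
Integrate this with respect to $\mu$. Neither of the two measures depends on $A$, and both integrands are bounded by a constant multiple of $1+\log\|A\|$, so Fubini's theorem applies. The last term has mean zero by the definition of $\bar v$. The mean of $\varphi'\circ A^{-1}-\varphi$ is $M_{\check\mu}M_\mu\varphi-\varphi\ge c$, and $\MA(v_r^{[d-1]})$ has mass $(1-r)^{d-1}$. Together with \eqref{eq:mon}, this yields
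\[
\langle\varphi,v_r^{[d-1]}\rangle+c\,(1-r)^{d-1}\le\langle\varphi',(v_r')^{[d-1]}\rangle .
\]
Multiply by $d$ and integrate over $r\in[0,1]$. By Proposition~\ref{p:formula}, applied to both pairs, we get $\mE(u)+c\le\mE(u')$.
\end{proof}

\subsection{Choice of the auxiliary function}

For a reducible distribution, \eqref{eq:sub} may have no solution with $c$ close to $\Lambda(\mu)$. For example, a vector fixed by all the matrices forces $c\le0$. We avoid this by a perturbation. Let $\kappa$ be the Haar probability measure on $\mathrm{SU}(d)$, and for $0<\eps<1$ put
\[
\mu_\eps=(1-\eps)\mu+\eps\kappa,\qquad\text{so that}\qquad
\check\mu_\eps=(1-\eps)\check\mu+\eps\kappa .
\]

\begin{lemma}\label{l:phi}
Let $\mu$ have a finite log-moment. There are continuous functions $\varphi_\eps\in\mH_1$ and constants $c_\eps$ such that
\[
M_{\check\mu_\eps}M_{\mu_\eps}\varphi_\eps=\varphi_\eps+c_\eps,
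\qquad\lim_{\eps\to0}c_\eps=\Lambda(\mu).
\]
\end{lemma}

\begin{proof}
For $u\in\mH_1$, let $\sigma(u)$ be the mean of $u$ over $\bS$. Since $\mathrm{SU}(d)$ acts transitively on $\bS$, we have $M_\kappa u=\ell+\sigma(u)$. Define
\[
\alpha_0=\beta_0=\ell,\qquad\alpha_{k+1}=M_{\check\mu}\beta_k,\qquad\beta_{k+1}=M_\mu\alpha_k .
\]
Each of $\alpha_k$ and $\beta_k$ has the form $\E\log|Z_kz|$, where $Z_k$ is a product of $k$ independent matrices whose laws alternate between $\mu$ and $\check\mu$. In particular, these functions are $O(k)$ uniformly on $\bS$. Hence the series
\[
\varphi_\eps=\eps\sum_{k\ge0}(1-\eps)^k\alpha_k,\qquad
\psi_\eps=\eps\sum_{k\ge0}(1-\eps)^k\beta_k
\]
converge uniformly on $\bS$ and define continuous elements of $\mH_1$. Shifting the index of summation, we get
\[
(1-\eps)M_\mu\varphi_\eps+\eps\ell=\psi_\eps,\qquad
(1-\eps)M_{\check\mu}\psi_\eps+\eps\ell=\varphi_\eps .
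\]
This means that $M_{\mu_\eps}\varphi_\eps=\psi_\eps+\eps\sigma(\varphi_\eps)$ and $M_{\check\mu_\eps}\psi_\eps=\varphi_\eps+\eps\sigma(\psi_\eps)$. So the required identity holds with
\[
c_\eps=\eps^2\sum_{k\ge0}(1-\eps)^k\big(\sigma(\alpha_k)+\sigma(\beta_k)\big).
\]

For any invertible matrix $Z$ there is a unit vector $e$ such that $|Zz|\ge\|Z\|\,|(z,e)|$ for all $z$. Thus the mean of $\log|Zz|$ over $\bS$ differs from $\log\|Z\|$ by at most a constant depending on~$d$. Also, after removing at most one factor from each end, $Z_k$ has law $(\check\mu*\mu)^{*N}$ with $N=k/2+O(1)$. This removal changes $\E\log\|Z_k\|$ by $O(1)$. Therefore
\[
\sigma(\alpha_k)+\sigma(\beta_k)=k\Lambda(\mu)+o(k).
\]
Since $\eps^2\sum_kk(1-\eps)^k=1-\eps$, and any fixed finite part of the sum contributes $O(\eps^2)$, we conclude that $c_\eps\to\Lambda(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:energy}]
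By Proposition~\ref{p:key} and Lemma~\ref{l:phi}, we have $\mE(M_{\mu_\eps}u)\ge\mE(u)+c_\eps$. As $\eps\to0$, the functions $M_{\mu_\eps}u=(1-\eps)M_\mu u+\eps M_\kappa u$ converge to $M_\mu u$ uniformly on~$\bS$. By Lemma~\ref{l:sym}, their energies converge as well. Hence $\mE(M_\mu u)\ge\mE(u)+\Lambda(\mu)$.
\end{proof}

\appendix
\section{}\label{a:ex}

The two examples below prove Proposition~\ref{p:sharp} and the optimality claim of Corollary~\ref{c:iid}. The first one gives exact equality.

\begin{example}\label{ex:block}
Let $B$ be a bounded random matrix in $\SL(2,\R)$ with a symmetric law and Lyapunov exponent $b>0$.
\begin{enumerate}
\item Let $\mu$ be the law of the block-diagonal matrix
\[
\diag\big(e^{-(d-2)b/d}B,\ e^{2b/d}\,\mathrm{Id}_{d-2}\big)\in\SL(d,\R).
\]
Then $\Lambda(\mu)=2b$ and $\lambda(\mu)=2b/d$.
\item Let $d=2k$. Let $m_j$ be the law of the matrix that acts as $B$ on the $j$-th summand of $\R^d=\R^2\oplus\dots\oplus\R^2$ and as the identity on the others. Then $m_j$ is symmetric, $\lambda(m_j)=b$, and $\lambda\big(\frac1k\sum_jm_j\big)=2b/d$.
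\end{enumerate}
\end{example}

\begin{proof}
The exponent of a block-diagonal product is the largest of the exponents of its blocks. In (1), the first block has exponent $b-(d-2)b/d=2b/d$, and the second block, if present, has the same exponent. In $(A')^{-1}A$ the scalar factors cancel, which leaves the exponents $2b$ and $0$. In (2), each block is multiplied by a copy of $B$ at a fraction $1/k$ of the steps, so each has exponent $b/k$.
\end{proof}

The second example shows that the non-degeneracy assumptions of \cite{GK} do not allow a better constant. It also separates \eqref{eq:main} from \eqref{eq:GK} and \eqref{eq:Go}.

\begin{example}\label{ex:main}
Let $t>1$, $0<p<1$ and $D=\diag(t,\dots,t,t^{1-d})$. Let $\mu$ be the law of $D^\xi O$, where $O$ is Haar distributed on $\mathrm{SO}(d)$, and $\xi\in\{0,1\}$ is independent of $O$ and equals $1$ with probability $p$. Then $\mu$ satisfies the finite moment, measures and spaces conditions, and
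\begin{equation}\label{eq:ex1}
\lambda(\mu)\le p\log t,\qquad\Lambda(\mu)\ge p(1-p)(d\log t-C_d),
\end{equation}
where $C_d$ depends only on $d$. At the same time,
\begin{equation}\label{eq:ex2}
\Psi(\mu)\le\log2,\qquad\|W_\mu\|\ge1-p .
\end{equation}
\end{example}

Given $c>1/d$, choose $p$ so small that $c(1-p)d>1$. Then \eqref{eq:ex1} gives $\lambda(\mu)<c\,\Lambda(\mu)$ for large $t$. For $p=1/2$, the estimates \eqref{eq:GK} and \eqref{eq:Go} yield at most $\frac2d\log2$ per factor, while \eqref{eq:main} yields at least $\frac14\log t-O(1)$.

\begin{proof}
The support of $\mu$ is compact. No finite union of nonzero proper subspaces has the same image under almost all rotations. The only probability measure on $\RP^{d-1}$ with this property is the Lebesgue measure $\Leb$, and $D$ does not preserve it. So all three conditions hold.

The first inequality in \eqref{eq:ex1} follows from $\|D^\xi O\|=t^\xi$. The measure $\check\mu*\mu$ is the law of $S=(O')^{-1}D^{\xi-\xi'}O$, where the primes denote independent copies. For every unit vector $y\in\R^d$,
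\[
\E\log|Sy|=p(1-p)\int\big(\log|Dx|+\log|D^{-1}x|\big)\,dx,
\]
where $dx$ is the uniform probability measure on the unit sphere of $\R^d$. This value does not depend on $y$, so by independence it is a lower bound for $\Lambda(\mu)$. Since $|Dx|\ge t|x_1|$ and $|D^{-1}x|\ge t^{d-1}|x_d|$, we get \eqref{eq:ex1} with $C_d=-2\int\log|x_1|\,dx$.

The image of $\Leb$ is $\Leb$ with probability $1-p$ and $D_*\Leb$ with probability $p$. The densities of these measures with respect to $\mu*\Leb$ are at most $1/(1-p)$ and $1/p$. Hence
\[
\Psi(\mu)\le(1-p)\log\frac1{1-p}+p\log\frac1p\le\log2 .
\]
Finally, $W_\mu1\ge1-p$ pointwise, which gives the second inequality in \eqref{eq:ex2}.
\end{proof}

\end{document}
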